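# Mesh-independent controllability and observability of grid graphs via sum-free sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask where actuators (sensors) can be fixed inside a $d$-dimensional box so that its finite difference model is controllable (observable) whatever the number of cells in each direction. The model is the Laplacian of a grid graph, weighted by the mesh steps. We call a mesh *simple* if its eigenvalues are distinct. If one mesh of the box is not simple, then no finite placement controls all meshes. Almost every box has only simple meshes, and for rational squared sides we decide this property by means of quadratic forms. For every box, we characterize the placements that control all simple meshes. The least number of interior points is $2,3,5,8,12,18$ for $d=1,\dots,6$, and lies between $(3/2)^d$ and $2(3/2)^d-1$ for all $d$. Generic placements fail, however many points they have. For $2\le d\le6$, every relative coordinate of an optimal placement is a multiple of $1/7$.

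## I. Introduction

Discretizing the heat, wave or Schrödinger equation on a box with Neumann boundary conditions gives a linear system on a grid graph. Whether this system is controllable from given nodes depends on arithmetic relations between the node labels and the grid dimensions. A physical actuator, however, has a position and no label. Its label changes with the mesh, so a design that is controllable on one mesh may be uncontrollable on the next.

In this paper we ask whether the positions can be chosen once and for all, and how many are needed. A corner controls every simple mesh, so the question of interest concerns points in the interior of the box.

Three lines of work are related to this question. The first studies a fixed graph. Parlangeli and Notarstefano [2] described the controlling nodes of a path by congruences. In [1], which is our starting point, the same authors treated grids. They gave a test for simple grids, proved controllability of these from a corner, and showed that eigenvectors extend by reflection from a sub-grid, or *brick*, to the whole grid. General Cartesian products are studied in [3], and the least number of control nodes of a fixed planar grid is found in [4].

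The second line concerns partial differential equations. For the heat equation on an interval, one sensor at an irrational relative position sees every mode [5]. On a box, the number of actuators is governed by the eigenvalue multiplicities [6]. The behavior of control under mesh refinement is studied in [7], [8], with emphasis on the cost of controls acting on the boundary or on a subregion. We know of no earlier study of finite point sets that serve all meshes.

The third line supplies our tools. Erdős [9] found large sum-free subsets by dilating numbers into the middle third of the circle, and Alon and Kleitman [10] extended his method to Abelian groups. The *inverse football pool problem* asks for a smallest set of ternary words such that every word differs from one of them in all positions. Small cases are solved in [11], [12], and the order of growth was recently determined by Kuang and Wang [13] and by Barnes and Jaffe [14].

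We make three contributions. First, we show that a finite placement can control all meshes of a box only if all of them are simple. We call such a box *nonresonant*, and we identify the nonresonant boxes with rational squared sides. For squarefree $D$, the $1\times\sqrt D$ rectangle is nonresonant exactly when $D\notin\{1,2,3,6\}$.

Second, we give a necessary and sufficient condition for a placement to control all simple meshes. The condition is the same for all boxes of a given dimension, and it fails for generic positions.

Third, and mainly, we determine the least number of interior points satisfying this condition, exactly for $d\le6$ and within a factor of two for all $d$. The upper bounds come from a construction that turns the known football pool codes into placements. The lower bounds hold for arbitrary real positions and rest on a weighted form of Erdős's argument. For $2\le d\le6$ we prove that the construction gives all optimal placements. In particular, three interior points control all simple meshes of a rectangle if and only if, in each direction, their distances from the nearer side are $1/7$, $2/7$ and $3/7$ of the side length, in some order.

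Section II sets up the problem. Section III deals with simple meshes, Section IV with a given placement, and Section V with optimal placements. The Appendix states the known results that we use.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb T=\mathbb R/\mathbb Z$. The fractional part of $y$ is $\{y\}$, and its distance from $\mathbb Z$ is $\|y\|$. The *middle third* is the arc $J=[1/3,2/3)\subset\mathbb T$. It is sum-free, that is, $(J+J)\cap J=\emptyset$.

## II. Problem set-up

### A. Grid graphs induced by a box

The Laplacian $L_n$ of the path $P_n$ has eigenvalues and eigenvectors
$$
\lambda_{k,n}=2-2\cos\frac{k\pi}{n},\qquad v_{k,n}(x)=\cos\frac{k\pi(2x-1)}{2n},\qquad 0\le k<n,\quad 1\le x\le n .
$$
Let $\Omega=\prod_{\ell=1}^d[0,a_\ell]$, with $a_\ell>0$. A *mesh* $n\in\mathbb N^d$ divides side $\ell$ into $n_\ell$ equal parts. Its cells are the nodes of $P_{n_1}\Box\cdots\Box P_{n_d}$. The cell-centered discretization of $-\Delta$ is the Kronecker sum
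$$
L(n)=\frac{n_1^2}{a_1^2}L_{n_1}\oplus\cdots\oplus\frac{n_d^2}{a_d^2}L_{n_d}.
$$
For cubic cells this is a multiple of the Laplacian studied in [1].

The *modes* $u_{k,n}=v_{k_1,n_1}\otimes\cdots\otimes v_{k_d,n_d}$ form a basis of eigenvectors. Hence the mesh fails to be simple exactly when, for some $k\ne k'$,
$$
\sum_{\ell=1}^d\frac{n_\ell^2}{a_\ell^2}\,\delta_\ell=0,\qquad \delta_\ell=\lambda_{k_\ell,n_\ell}-\lambda_{k'_\ell,n_\ell}. \tag{1}
$$
Here the $\delta_\ell$ are not all zero, and each is a sum of four roots of unity. The box is *resonant* if some mesh is not simple.

### B. Controllability and observability from fixed points

We describe the interior point $(a_1\xi_1,\dots,a_d\xi_d)$ by its relative coordinates $\xi\in(0,1)^d$. On mesh $n$ it acts on the node $x_n(\xi)$ with components $\lfloor n_\ell\xi_\ell\rfloor+1$. A *placement* is a finite list $\Xi=(\xi^1,\dots,\xi^m)$ of interior points. It defines the system
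$$
\dot z=\alpha L(n)z+Bw,\qquad y=B^Tz,
$$
where $\alpha\ne0$ is a scalar and the columns of $B$ are the canonical basis vectors of the nodes $x_n(\xi^i)$.

We say that $\xi$ *sees* a vector $u$ if $u(x_n(\xi))\ne0$. By the Popov–Belevitch–Hautus test, the system is controllable (observable) if and only if every eigenvector of $L(n)$ is seen by some point of $\Xi$. In that case $\Xi$ *controls* the mesh.

No mode vanishes at a corner, whereas a multiple eigenvalue has an eigenvector vanishing at any prescribed node. Thus, as in [1], the simple meshes are those that can be controlled from a single suitably chosen node.

**Definition 2.1 (Universal placements).** A placement is *universal* if it controls every simple mesh of $\Omega$. It is *optimal* if it is universal and has the least possible number of points.

On a nonresonant box, a universal placement controls every mesh.

## III. Simple meshes and nonresonant boxes

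In this section we reduce (1) to equations with small integer coefficients. We use the standard tensor basis of a cyclotomic field; see [15] for the general theory of such relations.

**Lemma 3.1 (Reduction to integer relations).** Let $z_1,\dots,z_d$ be sums of at most $H$ roots of unity each, not all zero. If $\sum_\ell r_\ell z_\ell=0$ with $r_\ell\in\mathbb Q$, then $\sum_\ell r_\ell e_\ell=0$ for some integers $|e_\ell|\le H$, not all zero.

*Proof.* Let $\zeta$ be a root of unity of prime power order $p^b$. The powers $\zeta^j$ with $0\le j<(p-1)p^{b-1}$ form a basis of $\mathbb Q(\zeta)$. Each remaining power satisfies $\zeta^j=-\sum_{i=1}^{p-1}\zeta^{j-ip^{b-1}}$. So all powers of $\zeta$ have coordinates in $\{0,\pm1\}$.

The field of $N$th roots of unity is the tensor product of these fields over the maximal prime powers dividing $N$. In the product basis, every $N$th root of unity again has coordinates in $\{0,\pm1\}$. Take $N$ divisible by the orders of all roots involved, and choose a coordinate that is nonzero on some $z_\ell$. Let $e_\ell$ be that coordinate of $z_\ell$. ∎

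**Proposition 3.2 (Non-simple meshes are exceptional).** For every box there is a finite set $E\subset\mathbb Z^d\setminus\{0\}$ such that every non-simple mesh satisfies $\sum_\ell e_\ell n_\ell^2=0$ for some $e\in E$. Moreover, almost every box is nonresonant.

*Proof.* Let $K$ be the field generated by all roots of unity. Choose a $K$-basis $(b_j)$ of the $K$-span of the numbers $a_\ell^{-2}$, and write $a_\ell^{-2}=\sum_jc_{\ell j}b_j$. After dividing the basis by an integer, each $c_{\ell j}$ is a sum of at most $H$ roots of unity, with $H$ depending only on the box.

Suppose that (1) holds with $\delta_{\ell_0}\neq0$, and pick $j$ with $c_{\ell_0j}\ne0$. Then $\sum_\ell n_\ell^2c_{\ell j}\delta_\ell=0$, and Lemma 3.1 gives the required relation with $|e_\ell|\le4H$.

Finally, (1) confines the vector $(a_\ell^{-2})_\ell$ of a resonant box to a countable union of hyperplanes. ∎

**Theorem 3.3 (Resonance for rational squared sides).** Suppose that all $a_\ell^2$ are rational. Then $\Omega$ is resonant if and only if one of the forms
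$$
\sum_{\ell=1}^d e_\ell\,\frac{y_\ell^2}{a_\ell^2},\qquad e_\ell\in\{\pm1,\pm2,\pm3\}, \tag{2}
$$
has a zero $y\in\mathbb Q^d\setminus\{0\}$. In particular:

1. for squarefree $D\in\mathbb N$, the $1\times\sqrt D$ rectangle is resonant if and only if $D\in\{1,2,3,6\}$;
2. the boxes $1\times\sqrt5\times\sqrt{73}$ and $1\times\sqrt5\times\sqrt{73}\times\sqrt{365}$ are nonresonant;
3. for $d\ge5$, every box with rational squared sides is resonant.

*Proof.* If (1) holds, Lemma 3.1 gives $\sum_\ell e'_\ell n_\ell^2/a_\ell^2=0$ with integers $|e'_\ell|\le4$, not all zero. We obtain a zero of a form (2) by taking
$$
(e_\ell,y_\ell)=\begin{cases}(1,0)&\text{if } e'_\ell=0,\\ (e'_\ell,n_\ell)&\text{if } 1\le|e'_\ell|\le3,\\ (e'_\ell/4,2n_\ell)&\text{if } |e'_\ell|=4.\end{cases}
$$

Conversely, scale a zero $y$ of (2) to be integral and put $n_\ell=6\max(|y_\ell|,1)$. Each $L_{n_\ell}$ has the eigenvalues $0,1,2,3$. We can therefore take $\delta_\ell=e_\ell$ where $y_\ell\ne0$ and $\delta_\ell=0$ elsewhere, which gives (1).

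In statement 1, the form has a nontrivial zero exactly when $-e_1e_2D$ is a square. In statement 2, rescaling the variables turns the form into
$$
e_1y_1^2+5e_2y_2^2+73(e_3y_3^2+5e_4y_4^2),
$$
with $y_4=0$ for the first box. Modulo $73$, the numbers $-1,2,3$ are squares and $5$ is not. At an integer zero, $73$ thus divides $y_1,y_2$, and then also $y_3,y_4$. So there is no primitive zero. Statement 3 follows from Meyer's theorem (A2), with $e=(-1,1,\dots,1)$. ∎

The square is resonant, but its non-simple meshes are only the obvious ones.

**Corollary 3.4 (The square).** A mesh of a square is simple if and only if $n_1\ne n_2$.

*Proof.* We exclude the one-cell mesh $(1,1)$, which is trivially simple and is the only exception to the statement. If $n_1=n_2\ge2$, the modes $(0,1)$ and $(1,0)$ have the same eigenvalue.

Conversely, (1) and Lemma 3.1 force $n_2/n_1\in\{1/2,1,2\}$. If, say, $n_2=2n_1$, then $\delta_1=-4\delta_2\neq0$. The conjugates of an eigenvalue of $L_{n_1}$ are eigenvalues of $L_{n_1}$, so they lie in $[0,4)$. All conjugates of the nonzero algebraic integer $\delta_2$ would then have modulus less than one, which is impossible. ∎

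## IV. Controllability and observability from a given placement

### A. Simple meshes

We first express the congruence of [2] in terms of positions.

**Lemma 4.1 (Zeros of the path eigenvectors).** Let $0\le k<n$, $t=\gcd(k,n)$ and $q=n/t$. If $v_{k,n}(\lfloor n\theta\rfloor+1)=0$, then $q\ge3$ is odd and
$$
\{t\theta\}\in\Big[\frac12-\frac1{2q},\ \frac12+\frac1{2q}\Big)\subset J .
$$
For $n=3k$, this component vanishes if and only if $k\theta\in J$.

*Proof.* We have $v_{k,n}(x)=0$ exactly when $k(2x-1)/n$ is an odd integer. This requires $k\neq0$ and $q\mid 2x-1$, so $q\ge3$ is odd. For $x=\lfloor qt\theta\rfloor+1$, the divisibility says that $\lfloor q\{t\theta\}\rfloor=(q-1)/2$. For $n=3k$ the divisibility is also sufficient. ∎

Define the *redundancy* of a placement by
$$
\rho(\Xi)=\min_{t\in\mathbb N^d}\#\{\,i : t_\ell\xi^i_\ell\notin J\text{ for all }\ell\,\}.
$$

**Theorem 4.2 (Universality test).** For every box and every placement $\Xi$ the following hold:

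1. every mode of every mesh is seen by at least $\rho(\Xi)$ points;
2. there is $C=C(\Omega,\Xi)$ such that every $n\in\mathbb N^d$ is within distance $C$ of a simple mesh with a mode seen by exactly $\rho(\Xi)$ points.

In particular, $\Xi$ is universal if and only if $\rho(\Xi)\ge1$.

*Proof.* For statement 1, apply Lemma 4.1 in each direction with $t_\ell=\gcd(k_\ell,n_\ell)$.

For statement 2, let $t$ attain the minimum in $\rho(\Xi)$, and set
$$
R_\ell=\{\,r\in\mathbb N : \text{for all } i,\ \ r\xi^i_\ell\in J\iff t_\ell\xi^i_\ell\in J\,\}.
$$
Let $s$ be a common denominator of the rational coordinates of $\Xi$. For an irrational coordinate, $t_\ell\xi^i_\ell$ is not an endpoint of $J$. Hence $t_\ell+s\tau\in R_\ell$ whenever all $\|\tau s\xi^i_\ell\|$ are small enough. By (A1), $R_\ell$ is infinite with bounded gaps.

With $E$ as in Proposition 3.2, consider the nonzero homogeneous polynomial $Q(y)=\prod_{e\in E}\sum_\ell e_\ell y_\ell^2$. Each $R_\ell$ has more than $\deg Q$ elements within a bounded distance of $n_\ell/3$. The polynomial $Q$ cannot vanish on the whole product of these finite sets, so the product contains some $r$ with $Q(r)\neq0$. The mesh $3r$ is simple. By Lemma 4.1, its mode $u_{r,3r}$ is seen by exactly $\rho(\Xi)$ points. ∎

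Thus universality does not depend on the side lengths. A placement that is not universal fails on a set of simple meshes of positive lower density, which includes arbitrarily fine meshes with nearly cubic cells. Also, $\rho(\Xi)$ is the least number of actuators whose failure destroys universality.

**Corollary 4.3 (Generic placements fail).** If $1,\xi^1_1,\dots,\xi^m_1$ are linearly independent over $\mathbb Q$, then $\Xi$ is not universal.

*Proof.* By Kronecker's theorem, some $t_1$ puts all $t_1\xi^i_1$ in $J$. ∎

### B. Non-simple meshes

One might hope to handle a double eigenvalue by adding a few actuators. The brick reflection of [1, Sec. IV] rules this out, because on a suitable refinement all actuators fold onto one corner of the brick.

**Theorem 4.4 (Resonant boxes).** Let $\bar n$ be a non-simple mesh. Every placement fails to control infinitely many of the meshes $2\tau\bar n$, $\tau\in\mathbb N$.

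*Proof.* Choose an eigenvector $\sum_k\beta_ku_{k,\bar n}$ of $L(\bar n)$ that vanishes at the corner $[1,\dots,1]$. For $n=2\tau\bar n$, the vector $u=\sum_k\beta_ku_{2\tau k,n}$ is an eigenvector of $L(n)$, since all eigenvalues involved are multiplied by $4\tau^2$.

As a function on $\mathbb Z$, the factor $v_{2\tau k_\ell,n_\ell}$ equals $v_{k_\ell,\bar n_\ell}$. It has period $2\bar n_\ell$ and takes the same value at $0$ and $1$. So $u(x)=0$ whenever each $x_\ell$ is congruent to $0$ or $1$ modulo $2\bar n_\ell$.

By (A1), infinitely many $\tau$ satisfy $\|\tau\xi^i_\ell\|<1/(2\bar n_\ell)$ for all $i$ and $\ell$. Then $n_\ell\xi^i_\ell$ is at distance less than one from a multiple of $2\bar n_\ell$, and $u$ vanishes at every $x_n(\xi^i)$. ∎

Universal placements exist in every dimension, as the next section shows. Consequently, *some finite placement controls all meshes of a box if and only if the box is nonresonant.*

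## V. Optimal placements

Let $N_d$ be the number of points of an optimal placement in dimension $d$. In dimension zero we let $\rho$ be the length of the list, so that $N_0=1$.

### A. The number of points

For irrational numbers, the next lemma is the averaging argument of Erdős [9]. Rational numbers are the difficulty, since only one multiple of $1/4$ in four, and two multiples of $1/7$ in seven, lie in $J$. Indeed, for sum-free subsets of general Abelian groups the sharp constant is $2/7$ [10]. On the circle, a suitable weight removes the loss for all denominators at once.

Let $\chi(q)=0,1,-1$ for $q\equiv0,1,2\pmod3$ respectively. A direct count gives
$$
\#\{0\le r<q : r/q\in J\}=\frac{q-\chi(q)}3. \tag{3}
$$

**Lemma 5.1 (Dilation into the middle third).** For any nonzero $\theta_1,\dots,\theta_m\in\mathbb T$, there is $t\in\mathbb N$ such that $t\theta_i\in J$ for at least $m/3$ indices $i$.

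*Proof.* Let $s$ be a common multiple of the orders of the rational $\theta_i$, and let $\mu$ be the Möbius function. Define
$$
\omega(t)=\prod_{\substack{p\mid\gcd(s,t)\\ p\text{ prime}}}\big(1-\chi(p)\big)=\sum_{h\mid s}\mu(h)\chi(h)\,\mathbf 1_{h\mid t},
$$
and write $M[g]=\lim_{X\to\infty}X^{-1}\sum_{t\le X}g(t)$. The weight $\omega$ is periodic and nonnegative, and $\omega(1)=1$. Hence $M[\omega]>0$. We claim that, for each $\theta=\theta_i$,
$$
M\big[\omega(t)\big(\mathbf 1_J(t\theta)-\tfrac13\big)\big]=0. \tag{4}
$$

If $\theta$ is irrational, (4) follows from the equidistribution of the multiples of each $h\theta$.

Suppose that $\theta$ has order $q>1$. The function $f(q)=\chi(q)/q$ is completely multiplicative, and $h\theta$ has order $q/\gcd(h,q)$. By (3), the left side of (4) equals
$$
-\frac13\sum_{h\mid s}\mu(h)f(h)\,f\Big(\frac q{\gcd(h,q)}\Big)=-\frac13\sum_{h\mid s}\mu(h)\,f\big(\operatorname{lcm}(h,q)\big).
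$$
Fix a prime $p\mid q$. For squarefree $h\mid s$ with $p\nmid h$, the terms of $h$ and $ph$ cancel. This proves (4).

Let $F(t)=\#\{i:t\theta_i\in J\}$. Summing (4) gives $M[\omega\,(F-m/3)]=0$. If $F<m/3$ everywhere, then $F-m/3\le-1/3$ everywhere, a contradiction. ∎

For a direction $\ell$ and $t\in\mathbb N$, the *section* $\Xi_{\ell,t}$ is obtained by discarding the points with $t\xi_\ell\in J$ and deleting coordinate $\ell$ from the others. By the definition of redundancy,
$$
\rho(\Xi_{\ell,t})\ge\rho(\Xi). \tag{5}
$$

We now turn to the construction. A *seventh* is a number $j/7$ with $1\le j\le6$, and its *class* is $\min(j,7-j)\in\{1,2,3\}$. The sevenths in $J$ are $3/7$ and $4/7$. This gives the following table.

| $t$ modulo $7$ | $0$ | $\pm1$ | $\pm2$ | $\pm3$ |
|---|---|---|---|---|
| class sent into $J$ by $t$ | none | $3$ | $2$ | $1$ |

A point whose coordinates are sevenths has a *class word* in $\{1,2,3\}^d$. Call a set of words an *avoiding code* if every $y\in\{1,2,3\}^d$ differs in all positions from one of them. Let $T_d$ be the least size of such a code. The table and Theorem 4.2 give the next statement.

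**Proposition 5.2 (Placements at sevenths).** A placement whose coordinates are all sevenths is universal if and only if its class words form an avoiding code.

**Theorem 5.3 (Least number of interior points).** The following hold.

1. For every $d\geq1$, we have $\lceil\tfrac32N_{d-1}\rceil\le N_d\le T_d$. Hence
$$(3/2)^d\le N_d\le2(3/2)^d-1.$$
2. For $d=1,\dots,6$, we have $N_d=2,3,5,8,12,18$.
3. Every placement of $m$ points has $\rho\le(2/3)^dm$. Equality holds for $\{1/7,2/7,3/7\}^d$.

*Proof.* By Lemma 5.1, every placement of $m$ points has a section with at most $2m/3$ points. With (5), this gives $N_{d-1}\le2N_d/3$ and, by induction on $d$, the inequality in statement 3. The equality case follows from the table.

Proposition 5.2 gives $N_d\le T_d$, and (A4) gives $T_d\le2(3/2)^d-1$. Starting from $N_0=1$, the recursion yields the lower bounds $2,3,5,8,12,18$. By (A4), these equal $T_1,\dots,T_6$. ∎

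### B. The position of the points

In dimension one there is a continuum of optimal placements. Indeed, since $J$ is sum-free, $(\theta,2\theta)$ is universal for every $0<\theta<1/2$. In dimensions two to six this freedom disappears, because of the following lemma.

**Lemma 5.4 (Three disjoint dilation sets).** Let $\theta_1,\theta_2,\theta_3\in\mathbb T$ be nonzero, and let $A_i=\{t\in\mathbb N:t\theta_i\in J\}$. If the $A_i$ are pairwise disjoint, then the $\theta_i$ are sevenths of three different classes.

*Proof.* *Step 1: some $\theta_i$ is rational.* Otherwise each $A_i$ has density $1/3$, and their union has density one. Divide $\mathbb T^3$ into $27$ half-open cubes of side $1/3$. At least $X/27$ integers $t\in\{1,\dots,X\}$ have $(t\theta_1,t\theta_2,t\theta_3)$ in the same cube. Subtracting the smallest from the others gives at least $X/27-1$ positive integers $t\le X$ with all $\|t\theta_i\|<1/3$. None of these lies in any $A_i$, a contradiction.

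*Step 2: the orders are almost equal.* Suppose that $\theta_i$ has finite order $q_i$. By (3) there is $t\in A_i$, and then $t+q_i\mathbb N\subset A_i$. For $j\ne i$, the set $t\theta_j+\mathbb N\,q_i\theta_j$ therefore avoids $J$. But $J$ meets every dense set and every coset of a finite subgroup of order at least three. Hence $2q_i\theta_j=0$.

It follows that all three orders are finite and that $q_j\mid2q_i$ for all $i,j$. So the orders take at most two values, and two of them coincide. This common order $q$ is odd, since otherwise $t=q/2$ would send both points to $1/2\in J$. After renumbering,
$$
q_2=q_3=q\ge3\ \text{ is odd},\qquad q_1\in\{q,2q\}.
$$

*Step 3: the case $q_1=q$.* By (3), each $A_i$ has $(q-\chi(q))/3$ elements in $\{1,\dots,q-1\}$. Disjointness forces $\chi(q)=1$, and the three sets then partition $\{1,\dots,q-1\}$.

We now use Schur's coloring argument. Give the pair $\{x,y\}\subset\{0,\dots,q-1\}$ the color $i$ if $|x-y|\in A_i$. Each $A_i$ is sum-free, so no triangle is monochromatic. By (A3), $q\le16$, and therefore $q\in\{7,13\}$.

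For $q=13$, the numerators in $J$ are $5,6,7,8$, which are all quadratic nonresidues. Modulo $13$, each $A_i$ thus consists of four quadratic residues or of four nonresidues. The six nonzero quadratic residues cannot be partitioned into sets of four. Hence $q=7$. The classes differ because the class of $\theta_i$ determines $A_i$.

*Step 4: the case $q_1=2q$ is impossible.* The triple $(2\theta_1,2\theta_2,2\theta_3)$ satisfies the hypothesis, with all orders equal to $q$. By Step 3, $q=7$ and every even $t$ not divisible by $7$ lies in some $A_i$.

Since $\theta_1$ has order $14$, we can choose $t$ with $t\theta_1=5/14\in J$. This $t$ is odd and not divisible by $7$. As $(t+7)\theta_1=12/14\notin J$, the even number $t+7$ lies in $A_2\cup A_3$. These sets have period $7$, so $t\in A_2\cup A_3$. This contradicts $t\in A_1$. ∎

**Theorem 5.5 (Structure of the optimal placements).** Let $2\le d\le6$. A placement is optimal if and only if it has $N_d$ points, all its coordinates are sevenths, and its class words form an avoiding code. For $d=2$ there are exactly $384$ optimal placements, counted as sets of points.

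*Proof.* By Proposition 5.2, the equivalence follows once we show that the coordinates of an optimal placement are sevenths.

Let $d=2$. By (5), every section of a universal triple has at least $N_1=2$ points. In each direction, no $t$ can therefore send two of the three coordinates into $J$. By Lemma 5.4, these coordinates are sevenths of different classes.

Conversely, three words with different letters in each of the two positions form an avoiding code. There are $3!$ ways to match the classes of the two directions, and two choices for each of the six coordinates. This gives $3!\cdot2^6=384$ placements.

Now let $3\le d\le6$. The values in Theorem 5.3 satisfy
$$
N_d-\Big\lceil\frac{N_d-1}3\Big\rceil=N_{d-1}. \tag{6}
$$
Fix a point $\xi$ of an optimal placement and a direction $\ell$. Apply Lemma 5.1 to the $\ell$th coordinates of the *other* $N_d-1$ points. The resulting section discards at least $\lceil(N_d-1)/3\rceil$ of them. It is universal by (5), so it has at least $N_{d-1}$ points. By (6), it has exactly $N_{d-1}$ points and retains $\xi$.

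By induction, all coordinates of $\xi$ other than the $\ell$th are sevenths. A second choice of $\ell$ covers the remaining coordinate. ∎

### C. Modal amplitudes and examples

Controllability only requires a nonzero component of each mode. Placements at sevenths give more: they see each mode as well as a corner does, up to a factor that does not depend on the mesh.

**Proposition 5.6 (Comparison with a corner).** Let $\Xi$ be a universal placement whose coordinates are sevenths. Every mode $u$ of every mesh $n$ satisfies
$$
\max_{\xi\in\Xi}|u(x_n(\xi))|\ge7^{-d}\,|u(1,\dots,1)|.
$$

*Proof.* Consider one direction. Put $\kappa=k/n\in[0,1)$ and $\psi(y)=\{y\}-1/2$. Since $\lfloor n\theta\rfloor+1/2=n\theta-\psi(n\theta)$, we have
$$
|v_{k,n}(\lfloor n\theta\rfloor+1)|=|\sin\pi\eta|,\qquad \eta=\psi(k\theta)-\kappa\,\psi(n\theta).
$$
For a seventh $\theta$, the numbers $b=14|\psi(k\theta)|$ and $c=14|\psi(n\theta)|$ lie in $\{1,3,5,7\}$ and depend only on the class of $\theta$. If $b=c=7$, both values of $\psi$ are $-1/2$. Therefore, in all cases,
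$$
|b-\kappa c|/14\le|\eta|\le6/7 .
$$
Call the class *weak* if $|b-\kappa c|<1-\kappa$. For a class that is not weak,
$$
|\sin\pi\eta|\ge\sin\frac{\pi(1-\kappa)}{14}\ge\frac17\sin\frac{\pi(1-\kappa)}2=\frac17\,v_{k,n}(1).
$$
A weak class must have $b<c$. We check that there is at most one weak class.

- If $7\mid k$ or $k\equiv\pm n\pmod 7$, then $b\ge c$ for all classes.
- If $7\mid n$ and $7\nmid k$, then $c=7$ and $b$ takes the values $1,3,5$. At most one of these satisfies $|b-7\kappa|<1$.
- If $7\nmid n$ and $k\equiv\pm2n\pmod 7$, the pairs $(b,c)$ are $(3,5),(1,3),(5,1)$. The first can be weak only for $\kappa>1/2$, and the second only for $\kappa<1/2$.
- If $7\nmid n$ and $k\equiv\pm3n\pmod 7$, the pairs are $(5,3),(3,1),(1,5)$. Only the last has $b<c$.

Since the class words form an avoiding code, some point avoids the weak class in every direction. Multiplying its $d$ estimates gives the claim. ∎

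As a first example, take the three points
$$
(1/7,1/7),\qquad(2/7,2/7),\qquad(3/7,3/7). \tag{7}
$$
They control every mesh of almost every rectangle. By Corollary 3.4, they also control every $n_1\times n_2$ mesh of a square with $n_1\ne n_2$. No two interior points have either property. On the $24\times27$ mesh, the points (7) act on the nodes $[4,4]$, $[7,8]$ and $[11,12]$. The mode $k=(8,9)$ vanishes at the last two nodes and is seen only by the first.

In dimension three, an optimal placement is
$$
\tfrac17(1,1,1),\quad\tfrac17(1,2,2),\quad\tfrac17(2,1,2),\quad\tfrac17(2,2,1),\quad\tfrac17(3,3,3).
$$
A word without the letter $3$ is avoided by the last point. A word containing a $3$ is avoided by one of the first four, since these display all of $\{1,2\}^2$ in any two positions.

**Remark 5.7 (Comparison with the continuous model).** The Neumann eigenvalues of the $1\times\sqrt5$ rectangle are $\pi^2(5j^2+k^2)/5$. Their multiplicities are unbounded, as the powers of $29=|3+2\sqrt{-5}|^2$ show. So no finite set of point sensors observes the heat equation there, although the points (7) observe every mesh.

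The opposite happens on the $1\times2^{1/4}$ rectangle. Its Neumann spectrum is simple, and one point with irrational relative coordinates sees every eigenfunction. Yet the $12\times12$ mesh satisfies (1) with $\delta=(1,-\sqrt2)$. By Theorem 4.4, no finite placement observes all meshes. □

**Remark 5.8 (Unweighted grids).** The exponential lower bound uses the fact that the box is fixed while the $n_\ell$ vary independently. For the unweighted simple grids of [1], the two points $(1/5,\dots,1/5)$ and $(2/5,\dots,2/5)$ suffice in every dimension.

Indeed, for these coordinates Lemma 4.1 allows only $q=3$ or $q=5$. In both cases $L_{n_\ell}$ has two eigenvalues differing by one, the second because $2\cos(\pi/5)-2\cos(2\pi/5)=1$. In a simple unweighted grid this can occur in at most one direction. In that direction, $t/5$ and $2t/5$ cannot both lie in $J$. □

## VI. Conclusions

We have studied actuators (sensors) whose positions are fixed before the mesh is chosen. Finitely many can serve all meshes of a box exactly when the box is nonresonant. For every box, the interior placements that serve all simple meshes are described by a condition on dilations into the middle third. Their least size has order $(3/2)^d$, and in dimensions two to six the optimal ones must lie at sevenths of the sides. We do not know whether $N_d=T_d$ for $d\ge7$, or whether sevenths remain necessary there.

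## Appendix: Known results used in the paper

**(A1) Rotations of the torus.** For finitely many real numbers $\theta_i$ and any $\varepsilon>0$, the set of $\tau\in\mathbb N$ with all $\|\tau\theta_i\|<\varepsilon$ is infinite and has bounded gaps (Dirichlet, Bohr). If $1,\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$, the multiples of $(\theta_1,\dots,\theta_m)$ are equidistributed in $\mathbb T^m$ (Kronecker, Weyl).

**(A2) Meyer's theorem** [16, Ch. IV]. An indefinite nondegenerate rational quadratic form in at least five variables has a nontrivial rational zero.

**(A3) A Ramsey number** [17]. Every coloring of the edges of the complete graph on $17$ vertices with three colors contains a monochromatic triangle.

**(A4) The inverse football pool problem.** The number $T_d$ is the least number of sets $Y_1\times\cdots\times Y_d$, with $Y_\ell\subset\{1,2,3\}$ and $|Y_\ell|=2$, that cover $\{1,2,3\}^d$. Its values for $d=1,\dots,6$ are $2,3,5,8,12,18$; see [11], [12]. For all $d$, $T_d\le2(3/2)^d-1$ by [13]; see also [14]. The recursion in Theorem 5.3 is the analogue, for arbitrary real positions, of the classical inequality $T_d\ge\frac32T_{d-1}$.
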